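# A Spectral Law for the Bit Complexity of Convex Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized federated learning is often run with messages much shorter than the model. We determine what such messages can achieve for convex, possibly non-smooth losses under the standard quadratic personalization penalty of strength $\lambda$. We assume shared randomness, local minimizers within distance $R$ of the optimal average model, and curvature matrices, known to each client, with eigenvalues at least $h_1\le\dots\le h_n$. If each client sends and receives a total of $B\le n$ bits, the minimax objective error is
$$\Theta\Big(\frac{\lambda R^2}{B}\sum_{i=1}^{B}\frac{\lambda}{\lambda+h_i}\Big).$$
This holds for every spectrum and every number $K\ge2$ of clients, with universal constants. The lower bound covers all interactive protocols. The upper bound is attained by **pFedZS**, which exchanges a few binary digits per coordinate of a Hadamard sketch and keeps the clients' corrections **z**ero-**s**um. If each client is poorly informed in only $d$ private directions, error $\varepsilon\lambda R^2$ costs $O(d/\varepsilon)$ bits, whatever the dimension. If the spectrum is flat, $n$ bits improve on local training by at most a constant factor in the worst case. When the clients jointly cover all directions with a fixed margin, we also characterize every budget above $n$, up to constants in the exponent.

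## 1 Introduction

In personalized federated learning (PFL), each client trains its own model and uses the other clients to improve it. Cheng et al. (2025) asked whether this can work under extreme constraints on both uplink and downlink. In their method, pFed1BS, clients upload the signs of a short random sketch, receive a majority vote, and regularize their models toward it.

Their theorem gives stationarity of a sketch-dependent objective, up to an error that does not vanish with the number of rounds. It does not compare the result with local training or with uncompressed collaboration, and it does not say how short the sketch may be. This leaves a basic question: *how much of the benefit of collaboration can $B$ bits per client buy, when $B$ is smaller than the model dimension $n$?*

The answer depends on what a client's own data leave undetermined. In a direction where its loss has curvature $h$, a personalized model follows the consensus with weight $\lambda/(\lambda+h)$. Let $\rho_1\ge\dots\ge\rho_n$ be these weights. The worst-case error of local training is of order $\lambda R^2\rho_1$. We prove that $B$ bits replace the largest weight by the mean of the $B$ largest, and that no protocol does better. The local loss thus plays the role that sparsity plays in compressed sensing. Nobody else needs to know which directions a client is missing.

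| Work | Objective | Guarantee | Lower bound |
|---|---|---|---|
| Hanzely et al. (2020) | personalized | optimal rounds, uncompressed messages | rounds, for a class of methods |
| Bergou et al. (2022) | personalized | rate depends on compressor variance | none |
| Yue et al. (2023) | one global model | real numbers sent scale with Hessian trace | none |
| Cheng et al. (2025) | personalized, sketch-dependent | stationary neighborhood | none |
| **This paper** | personalized, convex | optimal error for every spectrum and $B\le n$ | bits, for all protocols |

*Table 1: Communication guarantees.*

### Main Contributions

All results concern the convex objective (1) under the curvature and radius assumptions of Section 3.

- We determine the minimax error, up to universal constants, for every spectrum and every budget $B\le n$ (Theorem 1).
- We give a sketching algorithm that attains it. For any sketch length, its unfiltered version converges to the optimal value of the uncompressed objective (Theorem 2).
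- We prove a lower bound for all interactive protocols and all budgets, already for quadratic losses (Theorem 3).
- Under a coverage condition, we show that a common broadcast suffices, and we extend the law to $B\ge n$ (Corollary 1 and Theorem 4).

### Related Works

**Personalized Federated Learning.** Objective (1) is due to Hanzely and Richtárik (2020) and is equivalent to that of pFedMe (Dinh et al. 2020). Hanzely et al. (2020) study its round complexity. Yu et al. (2024) study the trade-off between statistical accuracy and rounds. Lin et al. (2022) and Cheng et al. (2025) place a fixed random projection inside the regularizer, which changes the problem being solved.

**Communication-Efficient Federated Learning.** Bidirectional methods such as compressed L2GD (Bergou et al. 2022) and BiCoLoR (Condat et al. 2026) pay for the variance of their compressors, which grows with $n$ when messages are short. CORE (Yue et al. 2023) sends fresh random projections of gradients and is dimension-free when the Hessian has small trace. Our gain comes from the opposite regime, in which most directions are strongly curved. Rostami and Kia (2026) show that a fixed projection can create spurious equilibria, and Jiang et al. (2026) show that majority voting can create an error floor. We know of no earlier matching bounds on the bits needed for (1) below the model dimension.

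**Techniques.** Decoding residues with side information goes back to Wyner and Ziv (1976); see also Boufounos (2012) and Davies et al. (2021). We remove its bias by randomized truncation (Rhee and Glynn 2015). Our iteration is a stochastic generalized conditional gradient method (Bach 2015). Its analysis builds on the potential argument of Flammarion and Bach (2017), whose variance term does not benefit from the curvature of the composite part. Our lower bound is related to those for Gap-Hamming (Chakrabarti and Regev 2012) and correlation estimation (Hadar et al. 2019), but is proved directly. Theorem 4 uses shrinking quantization grids, as in Tsitsiklis and Luo (1987).

## 2 The Proposed Method

### Optimization Framework

There are $K\ge2$ clients with closed proper convex losses $f_k:\mathbb R^n\to\mathbb R\cup\{+\infty\}$. To compare protocols we need an objective that does not depend on the compressor, so we use
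$$F(w)=\frac1K\sum_{k=1}^K\Big[f_k(w_k)+\frac\lambda2\|w_k-\bar w\|^2\Big],\qquad \bar w=\frac1K\sum_kw_k. \tag{1}$$

Client $k$ holds $f_k$, a minimizer $w_k^0$ of $f_k$, and a matrix $H_k\succeq0$ that bounds the curvature of $f_k$ from below. A radius $R>0$ and a profile $0\le h_1\le\dots\le h_n$ are public. Define
$$J_k=\lambda(H_k+\lambda I)^{-1},\qquad \rho_i=\frac{\lambda}{\lambda+h_i},\qquad \sigma_r=\sum_{i\le r}\rho_i,$$
and set $\rho_{n+1}=0$.

Each client has a link to a server, and all parties share randomness. On each link, the shared randomness and the earlier bits on that link determine who speaks next and when the exchange ends. A *$B$-bit protocol* never puts more than $B$ bits on any link, counting both directions and all rounds. Computation is unrestricted. Client $k$ finally outputs $\hat w_k$, and the *error* is $\mathbb EF(\hat w)-F^*$, where $F^*=\min F$.

### Algorithm

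The gradient of the penalty involves only the differences $w_k-\bar w$. These are small, but the models themselves may be arbitrarily large, and the clients have no common reference point. We therefore transmit the *lowest* binary digits of each sketch coordinate.

For an integer $z$ and $\ell\ge0$, let $[z]_\ell$ be the representative of $z$ modulo $2^\ell$ in $(-2^{\ell-1},2^{\ell-1}]$. Put
$$\psi_L(z)=\sum_{\ell=1}^L2^{\ell-1}\big([z]_\ell-[z]_{\ell-1}\big),$$
which depends only on $z\bmod2^L$.

**The Compare routine.** Client $k$ holds a real number $a_k$. Draw a shared $U$ uniform on $[0,1)$ and a shared $L\ge1$ with $\Pr(L=\ell)=2^{-\ell}$. Client $k$ computes $z_k=\lfloor a_k/R+U\rfloor$ and uploads $z_k\bmod2^L$. This takes two bits on average. It then obtains an estimate $b_k$ of $a_k-\bar a$ in one of three modes.

- *Relay.* Draw a shared $\pi$ uniform on $\mathbb Z_K$, and pair $k$ with $k'\equiv\pi-k$. The server forwards each client's digits to its partner. If $k<k'$, set $b_k=R\psi_L(z_k-z_{k'})$ and $b_{k'}=-b_k$. If $k=k'$, set $b_k=0$.
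- *Broadcast.* Let $c_k=\psi_L(z_k-z_1)$. The server broadcasts $z_1\bmod2^L$ and $\sum_jc_j$. Set $b_k=R(c_k-\bar c)$.
- *Rounded broadcast.* As in broadcast mode, but the server sends an unbiased random rounding of $\bar c$ to an adjacent integer, which is used in place of $\bar c$.

In the first two modes, $\sum_kb_k=0$ exactly. The sketch noise then cannot push all clients together along a direction in which no loss is curved.

Each client also filters its correction. Let $Q_k$ be the orthogonal projector onto eigenvectors for the $r$ smallest eigenvalues of $H_k$.

**Algorithm 1: pFedZS.** *Input:* rounds $T$, sketch length $m$, filter rank $r\le n$.

1. Set $y_k^0=0$ and $w_k^1=w_k^0$.
2. For $t=1,\dots,T$:
   - If $t\ge2$, client $k$ solves
   $$w_k^t\in\arg\min\big\{f_k(w)+\lambda\langle Q_ky_k^{t-1},w\rangle:\ \|w-w_k^0\|\le\rho_1R\big\},$$
   choosing the minimizer nearest to $w_k^0$.
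   - Draw a fresh shared sketch with rows $\phi_1,\dots,\phi_m$.
   - For each $i$, independently run Compare on $a_k=\langle\phi_i,w_k^t\rangle$ to obtain $b_{k,i}$.
   - Set $g_k^t=\frac1m\sum_ib_{k,i}\phi_i$ and $y_k^t=\frac{t-1}{t+1}y_k^{t-1}+\frac2{t+1}g_k^t$.
3. Output $\hat w_k=A_T^{-1}\sum_{t\le T}t\,w_k^t$, where $A_t=t(t+1)/2$.

### Fast Hadamard Sketches

Take a $\pm1$ Walsh–Hadamard matrix of order $2^{\lceil\log_2n\rceil}$ and keep its first $n$ columns. Multiply these columns by independent random signs $\Xi$, and sample $m$ rows uniformly with replacement. The sketch and its adjoint cost $O(n\log n+m)$ operations. We use two properties:

- Given $\Xi$, the rows are i.i.d. and $\mathbb E[\phi_i\phi_i^\top\mid\Xi]=I$.
- Each row is marginally uniform on $\{\pm1\}^n$.

## 3 Theoretical Analysis

### Assumptions and Preliminaries

**Assumption 1 (Curvature Profile).** The function $f_k(w)-\frac12w^\top H_kw$ is convex, and the $i$-th smallest eigenvalue of $H_k$ is at least $h_i$.

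**Assumption 2 (Heterogeneity Radius).** $F$ has a minimizer $w^*$ whose average $u^*$ satisfies $\|w_k^0-u^*\|\le R$ for all $k$.

The matrices $H_k$ may be singular, and their eigenvectors are arbitrary and private. The next assumption is used only where it is stated.

**Assumption 3 (Coverage).** $\bar J:=\frac1K\sum_kJ_k\preceq(1-\gamma)I$ for a public $\gamma>0$.

Let $\mathcal E(B)$ be the infimum, over $B$-bit protocols, of the worst error over instances satisfying Assumptions 1 and 2. Let $\mathcal E_\gamma(B)$ be the same quantity for instances that also satisfy Assumption 3. The letters $c,C$ denote positive universal constants.

Dividing $f_k$ and $H_k$ by $\lambda$, we take $\lambda=1$ in all lemmas and proofs. Write $\|x\|_M^2=x^\top Mx$ and $(Pw)_k=w_k-\bar w$. Let $H$ and $Q$ be block diagonal with blocks $H_k$ and $Q_k$. For $\delta=w-w^*$, define
$$D(w)=\sum_k[f_k(w_k)-f_k(w_k^*)]+\langle Pw^*,\delta\rangle,\qquad \|\delta\|_E^2=\|\delta\|_H^2+\|P\delta\|^2 .$$
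The dual norm $\|y\|_*=\sup_{\|\delta\|_E\le1}\langle y,\delta\rangle$ is Euclidean on the range of $H+P$ and infinite elsewhere. Finally, let $p_k(u)=\arg\min_w\{f_k(w)+\frac12\|w-u\|^2\}$.

Assumptions 1 and 2 hold in all the lemmas. Proofs are in the Appendix.

**Lemma 1 (Local Responses).** *We have $w_k^*=p_k(u^*)$ and $\|p_k(u)-p_k(u')\|_{J_k^{-1}}\le\|u-u'\|_{J_k}$. For any $u_1,\dots,u_K$,*
$$F\big(p_1(u_1),\dots,p_K(u_K)\big)-F^*\le\frac1{2K}\sum_k\|u_k-u^*\|_{J_k}^2 .$$
*In particular, $F(w^0)-F^*\le\rho_1R^2/2$ and $\|w_k^*-w_k^0\|\le\rho_1R$.*

**Lemma 2 (Growth).** *We have $K(F(w)-F^*)=D(w)+\frac12\|P\delta\|^2$ and $D(w)\ge\frac12\|\delta\|_H^2$. Under Assumption 3, $\|\delta\|_E^2\ge\gamma\sum_k\|\delta_k\|^2_{J_k^{-1}}$.*

**Lemma 3 (Digits).** *For every integer $z$, $\mathbb E_L\psi_L(z)=z$ and $|\psi_L(z)|\le\min\{6z^2,4^L/3\}$.*

**Lemma 4 (Sketch Noise).** *Let $\rho_{r+1}\le1/2$ and $\xi^t=g^t-Pw^t$. Given the earlier rounds, $\xi^t$ has mean zero. In relay and broadcast modes,*
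$$\mathbb E\|Q\xi^t\|_*^2\le\nu:=CKR^2\sigma_r/m.$$
*In rounded broadcast mode, under Assumption 3, this holds with $\nu$ multiplied by $1/\gamma$.*

**Lemma 5 (Descent).** *In the setting of Lemma 4,*
$$\mathbb EF(\hat w)-F^*\le192R^2\Big(\rho_{r+1}+\frac{\rho_1}T\Big)+\frac{1296\,\nu}{KT}.$$

### Main Results

**Theorem 1 (Spectral Law).** *For every $K\ge2$, every profile, and every integer $1\le B\le n$,*
$$c\,\lambda R^2\,\frac{\sigma_B}B\ \le\ \mathcal E(B)\ \le\ C\,\lambda R^2\,\frac{\sigma_B}B .$$
*The same bounds hold for $\mathcal E_\gamma(B)$ when $\gamma\le2/5$.*

The two bounds come from the next two theorems.

**Theorem 2 (Convergence).** *Under Assumptions 1 and 2, if $\rho_{r+1}\le1/2$, then Algorithm 1 in relay or broadcast mode satisfies*
$$\mathbb EF(\hat w)-F^*\le C\lambda R^2\Big(\rho_{r+1}+\frac{\rho_1}T+\frac{\sigma_r}{mT}\Big).$$
*In rounded broadcast mode, under Assumption 3, this holds with the last term multiplied by $1/\gamma$.*

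**Theorem 3 (Lower Bound).** *For every integer $B\ge0$ and every $\gamma\le2/5$,*
$$\mathcal E(B)\ge\mathcal E_\gamma(B)\ge\frac{\lambda R^2}{500}\max_{1\le N\le n}\frac{\sigma_N}N\,4^{-B/N}.$$
*The bound holds already for finite convex quadratic losses.*

**Corollary 1 (Common Broadcast).** *Let $1\le B\le n$, and require the server to send the same message to all clients. Under Assumptions 1 and 2, error $C\lambda R^2\sigma_B/B$ is attainable with $O(B\log K)$ bits per client. If Assumption 3 also holds, error $C\lambda R^2\sigma_B/(\gamma B)$ is attainable with $B$ bits per client.*

**Theorem 4 (Budgets above the Dimension).** *For $\gamma\le2/5$ and every integer $B\ge n$,*
$$\frac{\lambda R^2}{500}\,\frac{\sigma_n}n\,4^{-B/n}\ \le\ \mathcal E_\gamma(B)\ \le\ \frac{C\lambda R^2}{\gamma^2}\,\frac{\sigma_n}n\exp\Big(-\frac{c\,\gamma B}{n\log(2/\gamma)}\Big).$$

**Remark 1 (Sketch length).** In Theorem 2, any $m\le\sigma_r/\rho_1$ makes the second term at most the third. Sketches of this effective length therefore reduce the number of rounds at no cost in the order of the total bits. With $r=n$ the filter is the identity, clients need not know $H_k$, and the error tends to zero as $T\to\infty$ for every $m\ge1$.

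**Remark 2 (Model error).** Under Assumption 3, Lemma 2 bounds $\frac1K\sum_k\mathbb E\|\hat w_k-w_k^*\|^2$ by $2/(\gamma\lambda)$ times the objective error. Mean squared error guarantees for the uncompressed estimator $w^*$ therefore transfer to $\hat w$, up to this term and a factor of two.

## 4 Examples

Table 2 evaluates Theorem 1 for several profiles.

| Profile | Order of $\mathcal E(B)/(\lambda R^2)$ for $2\le B\le n$ |
|---|---|
| $\rho_i=\rho$ for all $i$ | $\rho$ |
| $\rho_i=1$ for $i\le d$, and $\rho_i\le d/n$ otherwise | $\min\{1,d/B\}$ |
| $\rho_i=i^{-a}$, fixed $0<a<1$ | $B^{-a}$ |
| $\rho_i=1/i$ | $(\log B)/B$ |
| $\rho_i=i^{-a}$, fixed $a>1$ | $1/B$ |

*Table 2: Optimal error for different curvature profiles.*

The first row applies when the only known curvature comes from weight decay. In that class, no protocol using at most $n$ bits beats local training by more than a constant factor in the worst case.

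The second row describes clients whose data determine the model except on a private $d$-dimensional subspace. Describing such a subspace takes $d(n-d)$ real numbers. Yet $O(d/\varepsilon)$ bits give error $\varepsilon\lambda R^2$, for any $n$ and $K$.

## 5 Conclusion

For convex PFL with quadratic coupling, the value of $B\le n$ bits is set by the mean of the $B$ largest local shrinkage weights. Fresh Hadamard sketches, low-order digits and zero-sum corrections attain this value.

The analysis assumes equal client weights, full participation, exact local solves, and known $R$ and profile. It does not cover non-convex losses or the sign regularizer of pFed1BS. The optimal dependence on $\gamma$ for $B>n$ remains open.

## Appendix

### A. Supporting Lemmas

**Proof of Lemma 1.** By Assumption 1, every $s\in\partial f_k(w)$ satisfies
$$f_k(w')\ge f_k(w)+\langle s,w'-w\rangle+\tfrac12\|w'-w\|_{H_k}^2. \tag{2}$$
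Optimality of $w^*$ gives $u^*-w_k^*\in\partial f_k(w_k^*)$, so $w_k^*=p_k(u^*)$.

Let $\Delta=p_k(u)-p_k(u')$. Adding (2) at the two points gives $\|\Delta\|_{H_k+I}^2\le\langle u-u',\Delta\rangle$. Since $H_k+I=J_k^{-1}$, Cauchy–Schwarz gives the contraction bound.

Put $e_k(w)=f_k(w)+\frac12\|w-u^*\|^2$. Then $KF(w)\le\sum_ke_k(w_k)$, with equality at $w^*$. The vector $u_k-u^*$ is a subgradient of $e_k$ at $p_k(u_k)$. With $\Delta=p_k(u_k)-w_k^*$, we get
$$e_k(p_k(u_k))-e_k(w_k^*)\le\langle u_k-u^*,\Delta\rangle-\tfrac12\|\Delta\|_{J_k^{-1}}^2\le\tfrac12\|u_k-u^*\|_{J_k}^2 .$$
The last two claims follow from $w_k^0=p_k(w_k^0)$ and $J_k\preceq\rho_1I$. ∎

**Proof of Lemma 2.** The identity follows by expanding $\|Pw\|^2$. The bound on $D$ is (2) at $w_k^*$. For any $z$, Cauchy–Schwarz gives
$$\langle z,\bar\delta\rangle^2\le\|z\|_{\bar J}^2\cdot\frac1K\sum_k\|\delta_k\|_{J_k^{-1}}^2. \tag{3}$$
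Under Assumption 3, this yields $K\|\bar\delta\|^2\le(1-\gamma)\sum_k\|\delta_k\|^2_{J_k^{-1}}$. Now use $\|\delta\|_E^2=\sum_k\|\delta_k\|_{J_k^{-1}}^2-K\|\bar\delta\|^2$. ∎

**Proof of Lemma 3.** The difference $[z]_\ell-[z]_{\ell-1}$ is a multiple of $2^{\ell-1}$ of absolute value less than $2^\ell$. Its absolute value is therefore at most $2^{\ell-1}$. It vanishes when $2^\ell>4|z|$, because both residues then equal $z$. Summing $4^{\ell-1}$ gives both bounds on $|\psi_L(z)|$. Since $\Pr(L\ge\ell)=2^{1-\ell}$, the expectation telescopes to $z$. ∎

**Proof of Lemma 4.** Condition on the earlier rounds, and consider one row $\phi$ with outputs $b_k$.

*(1) Mean and moments.* We have $\mathbb E_Uz_k=a_k/R$. By Lemma 3, $\mathbb E[b_k\mid\phi,\Xi]=\langle\phi,w_k^t-\bar w^t\rangle$ in every mode. Hence $\mathbb E[b_k\phi\mid\Xi]=(Pw^t)_k$. The rows are i.i.d. given $\Xi$, so $\xi^t$ is centered and
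$$\mathbb E\|Q\xi^t\|_*^2\le\frac1m\,\mathbb E\big\|(b_kQ_k\phi)_k\big\|_*^2. \tag{4}$$

Every iterate lies within $2R$ of $u^*$, and $|z_k-z_j|\le|\langle\phi,w_k^t-w_j^t\rangle|/R+1$. Khintchine's inequality gives $\mathbb E|z_k-z_j|^8\le C$. Lemma 3 and Minkowski's inequality then give $\mathbb Eb_k^4\le CR^4$ in every mode. For fixed $\Gamma\succeq0$ we have $\mathbb E(\phi^\top\Gamma\phi)^2\le3(\operatorname{tr}\Gamma)^2$. Therefore
$$\mathbb E\big[b_k^2\,\phi^\top\Gamma\phi\big]\le CR^2\operatorname{tr}\Gamma. \tag{5}$$

*(2) A bound for each pair.* Let $Q_k'$ project onto the eigenvectors of $H_k$ with eigenvalue below $1$. Since $\rho_{r+1}\le1/2$, these lie in the range of $Q_k$. Put $Q_k''=Q_k-Q_k'$ and $C_k=H_k^+Q_k''$, where $H_k^+$ is the pseudoinverse. Let $E_{kj}$ project onto the sum of the ranges of $Q_k'$ and $Q_j'$. For any $\delta$, define
$$e_{kj}^2=\|\delta_k-\delta_j\|^2+\|\delta_k\|_{H_k}^2+\|\delta_j\|_{H_j}^2 .$$

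We have $\|(I-Q_k')\delta_k\|\le\|\delta_k\|_{H_k}$. Thus $Q_k'\delta_k-Q_j'\delta_j$ has norm at most $\sqrt3\,e_{kj}$, and it lies in the range of $E_{kj}$. Also, $|\langle\phi,Q_k''\delta_k\rangle|\le\|\phi\|_{C_k}\|\delta_k\|_{H_k}$. Combining these bounds gives
$$|\langle\phi,Q_k\delta_k-Q_j\delta_j\rangle|\le\|\phi\|_{\Gamma_{kj}}e_{kj},\qquad\Gamma_{kj}=4(E_{kj}+C_k+C_j).$$
Each of the $r$ retained eigenvalues $h$ of $H_k$ contributes at most $\min\{1,1/h\}\le2/(1+h)$ to $\operatorname{tr}(E_{kj}+C_k+C_j)$, and likewise for $H_j$. Hence $\operatorname{tr}\Gamma_{kj}\le16\sigma_r$.

*(3) Summing over pairs.* If $\sum_kb_k=0$, then
$$\sum_kb_k\langle\phi,Q_k\delta_k\rangle=\frac1{2K}\sum_{k,j}(b_k-b_j)\langle\phi,Q_k\delta_k-Q_j\delta_j\rangle .$$
Since $\sum_{k,j}e_{kj}^2=2K\|\delta\|_E^2$, Cauchy–Schwarz gives
$$\big\|(b_kQ_k\phi)_k\big\|_*^2\le\frac1{2K}\sum_{k,j}(b_k-b_j)^2\,\phi^\top\Gamma_{kj}\phi .$$
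By (5), the expectation is at most $CKR^2\sigma_r$. In rounded broadcast mode, Lemma 2 instead gives
$$\|(b_kQ_k\phi)_k\|_*^2\le\gamma^{-1}\sum_kb_k^2\,\phi^\top Q_kJ_k\phi,$$
and $\operatorname{tr}(Q_kJ_k)\le\sigma_r$. In both cases (4) completes the proof. ∎

**Proof of Lemma 5.** Put $\delta^t=w^t-w^*$ and
$$Z_t=\sum_{s\le t}s\delta^s,\qquad S_t=PZ_t,\qquad N_t=\sum_{s\le t}sQ\xi^s,$$
$$V_t=\sum_{s\le t}s\,\mathbb ED(w^s),\qquad X_t=\tfrac12\mathbb E\|S_t\|^2+\mathbb E\langle N_t,Z_t\rangle .$$
Let $\kappa=8KR^2(T\rho_{r+1}+\rho_1)$. By Lemmas 1 and 2, the nonnegative numbers $V_1$ and $X_1$ sum to at most $\kappa$. The case $T=1$ follows from Lemma 1, so let $T\ge2$.

*(1) One round.* Let $t\ge2$, and put
$$q=A_{t-1}^{-1}\sum_{s<t}sPw^s=Pw^*+S_{t-1}/A_{t-1}.$$
Then $\|q\|^2\le4KR^2$ and $Qy^{t-1}=Qq+N_{t-1}/A_{t-1}$. By Lemma 1, $w^*$ is feasible for the local problems. Comparing it with $w^t$ gives
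$$D(w^t)+\frac{\langle S_{t-1}+N_{t-1},\delta^t\rangle}{A_{t-1}}\le\langle q,(I-Q)\delta^t\rangle\le\tfrac12D(w^t)+8KR^2\rho_{r+1}. \tag{6}$$
The last step uses $\|(I-Q)\delta^t\|^2\le2\rho_{r+1}\|\delta^t\|_H^2\le4\rho_{r+1}D(w^t)$. The local problems and the moment bounds also show that $D(w^t)$ is integrable.

The vector $Z_t$ is determined before $\xi^t$ is drawn, so
$$X_t-X_{t-1}=t\,\mathbb E\langle S_{t-1}+N_{t-1},\delta^t\rangle+\tfrac{t^2}2\mathbb E\|P\delta^t\|^2 .$$
Multiply (6) by $tA_{t-1}$ and take expectations. Using $\|\delta^t\|^2\le4K\rho_1^2R^2$ and $t^2\le4A_{t-1}$, we obtain
$$\tfrac12A_{t-1}(V_t-V_{t-1})+X_t-X_{t-1}\le\kappa A_{t-1}.$$

*(2) Telescoping.* Let $\Lambda=\max_{t\le T}V_t/t$. For $2\le\tau\le T$, summation by parts gives
$$\tfrac12A_{\tau-1}V_\tau+X_\tau\le\tfrac12\sum_{t<\tau}tV_t+\kappa\tau A_{\tau-1}\le\big(\tfrac\Lambda3+\kappa\big)\tau A_{\tau-1}. \tag{7}$$

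*(3) Absorbing the noise.* Martingale orthogonality and Lemma 4 give $\mathbb E\|N_\tau\|_*^2\le\nu\tau A_\tau$. Convexity and Lemma 2 give $\mathbb E\|Z_\tau\|_E^2\le2A_\tau V_\tau+\mathbb E\|S_\tau\|^2$. Since $-\langle N,Z\rangle\le\frac1{72}\|Z\|_E^2+18\|N\|_*^2$,
$$X_\tau\ge\tfrac14\mathbb E\|S_\tau\|^2-\tfrac1{36}A_\tau V_\tau-18\nu\tau A_\tau .$$
Insert this in (7), use $A_\tau\le3A_{\tau-1}$, and write $\kappa'=\kappa+54\nu$:
$$\tfrac5{12}V_\tau+\frac{\mathbb E\|S_\tau\|^2}{4A_\tau}\le\big(\tfrac\Lambda3+\kappa'\big)\tau. \tag{8}$$

If the maximum defining $\Lambda$ is attained at $t=1$, then $\Lambda\le\kappa$. Otherwise, (8) at the maximizer gives $\Lambda\le12\kappa'$. In both cases the right side of (8) at $\tau=T$ is at most $5\kappa'T$. By convexity of $D$,
$$K(\mathbb EF(\hat w)-F^*)\le\frac{V_T}{A_T}+\frac{\mathbb E\|S_T\|^2}{2A_T^2}\le\frac{12\kappa'T}{A_T}\le\frac{24\kappa'}T. \qquad∎$$

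### B. Proofs of the Main Results

**Proof of Theorem 2.** Substitute the value of $\nu$ from Lemma 4 into Lemma 5. ∎

**Proof of Theorem 3.**

*(1) The instance.* Fix $N\le n$ and a set $\mathcal A$ of $\lfloor K/2\rfloor$ clients. Let $\alpha=|\mathcal A|/K\in[1/3,1/2]$.

For $k\in\mathcal A$, draw independent Haar orthogonal $N\times N$ matrices $O_k$. Let $H_k$ be $\operatorname{diag}(h_1,\dots,h_n)$ with its first $N$ coordinates rotated by $O_k$. Set $f_k(w)=\frac12w^\top H_kw$ and $w_k^0=0$.

Independently, draw $x$ uniformly from $[-R/\sqrt N,R/\sqrt N]^N\times\{0\}^{n-N}$, and let $h=\max\{h_n,4\}$. For $k\notin\mathcal A$, set $f_k(w)=\frac h2\|w-x\|^2$, $H_k=hI$ and $w_k^0=x$.

Put $\gamma_0=(1-\alpha)h/(1+h)\ge2/5$. Then $\bar J\preceq(1-\gamma_0)I$, so Assumption 3 holds and the quadratic $F$ has a unique minimizer. Averaging $w_k^*=p_k(u^*)$ over the clients gives
$$u^*=\gamma_0(I-\bar J)^{-1}x,\qquad w_k^*=J_ku^*\quad(k\in\mathcal A).$$
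The eigenvalues of $\gamma_0(I-\bar J)^{-1}$ lie in $[\gamma_0,1]$. Thus $\|u^*\|\le R$ and $\|u^*-x\|\le R$, which is Assumption 2.

All matrices are block diagonal, and discarding the last $n-N$ coordinates can only reduce $\|\hat w_k-w_k^*\|_{J_k^{-1}}$. From now on we work in $\mathbb R^N$.

*(2) Reduction to one link.* Fix $k\in\mathcal A$, all randomness of the protocol, and all $O_j$ with $j\ne k$. The matrix $M=I-\frac1K\sum_{j\ne k}J_j$ is then fixed, and $J_k/K\prec M\preceq I$. Put $x'=M^{-1}x$ and $Y=J_k^{1/2}M^{-1}J_k^{1/2}/K$, so that $0\preceq Y\prec I$. The identity $(I-Y)J_k^{1/2}=J_k^{1/2}M^{-1}(M-J_k/K)$ gives
$$J_k^{-1/2}w_k^*=\gamma_0(I-Y)^{-1}J_k^{1/2}x' .$$

The transcript $\mathcal T$ on link $k$ comes from a deterministic two-party protocol with inputs $O_k$ and $x$. It takes at most $2^B$ values, and each value corresponds to a product set of inputs. Hence $O_k$ and $x'$ are independent given $\mathcal T$.

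Let $\Sigma_{\mathcal T}=\operatorname{Cov}(x'\mid\mathcal T)$. The output $\hat w_k$ is a function of $(O_k,\mathcal T)$, and $(I-Y)^{-2}\succeq I$. Therefore
$$\mathbb E\|\hat w_k-w_k^*\|_{J_k^{-1}}^2\ge\gamma_0^2\,\mathbb E\operatorname{tr}(J_k\Sigma_{\mathcal T})=\gamma_0^2\sum_{i\le N}\rho_i\,\mathbb E\big[o_i^\top\Sigma_{\mathcal T}o_i\big], \tag{9}$$
where $o_i$ is the $i$-th column of $O_k$.

*(3) An entropy bound.* Let $G=\chi o_i$, where $\chi$ is an independent chi variable with $N$ degrees of freedom. Then $G$ is standard Gaussian and independent of $x'$, both unconditionally and given $\mathcal T$. Moreover,
$$\Omega_{\mathcal T}:=\mathbb E[GG^\top\mid\mathcal T]=N\,\mathbb E[o_io_i^\top\mid\mathcal T].$$

Write $\mathsf h$ for differential entropy in nats. Apply the AM–GM inequality to the eigenvalues, and then the fact that Gaussians maximize entropy. For each transcript $\omega$ of positive probability,
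$$\frac1N\operatorname{tr}(\Omega_\omega\Sigma_\omega)\ge(\det\Omega_\omega\det\Sigma_\omega)^{1/N}\ge\frac{\exp\big(\frac2N\mathsf h(G,x'\mid\mathcal T=\omega)\big)}{(2\pi e)^2}.$$
Since $\det M^{-1}\ge1$ and $\mathcal T$ has entropy at most $B\ln2$,
$$\mathsf h(G,x'\mid\mathcal T)\ge\tfrac N2\ln(2\pi e)+N\ln(2R/\sqrt N)-B\ln2 .$$
Jensen's inequality now gives
$$\mathbb E[o_i^\top\Sigma_{\mathcal T}o_i]\ge\frac2{\pi e}\,\frac{R^2}N\,4^{-B/N}.$$

*(4) Combining.* Insert this in (9), average over the variables fixed in step (2), and sum over $k\in\mathcal A$. By Lemma 2, the error averaged over the instances is at least
$$\frac{\alpha\gamma_0^3}{\pi e}\,R^2\,\frac{\sigma_N}N\,4^{-B/N}\ge\frac{R^2}{500}\,\frac{\sigma_N}N\,4^{-B/N}.$$
The worst-case error is at least this average. ∎

**Proof of Theorem 1 and Corollary 1.** The lower bound is Theorem 3 with $N=B$.

For the upper bound, first suppose that $B<16$ or $\rho_{B+1}>1/2$. Then $\rho_1\le16\sigma_B/B$, and the output $w^0$ suffices by Lemma 1.

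Otherwise, run Algorithm 1 with $r=B$, $m=1$ and $T=\lfloor B/16\rfloor$. The digit counts $L$ are shared and can be drawn in advance. If their sum exceeds $4T$, all clients output $w^0$ without communicating. Each count has mean $2$ and variance $2$, so this happens with probability at most $1/(2T)$. It adds at most $\rho_1R^2/(4T)$ to the error. Since $\rho_{B+1}\le\sigma_B/B$ and $\rho_1\le\sigma_B$, Theorem 2 gives the claimed errors.

It remains to count bits. By Lemma 3, one call to Compare costs, in both directions together:

- $2L$ bits in relay mode;
- at most $4L+\lceil\log_2K\rceil$ bits in broadcast mode;
- at most $4L$ bits in rounded broadcast mode.

The totals are at most $B$, $O(B\log K)$ and $B$, respectively. ∎

**Proof of Theorem 4.** The lower bound is Theorem 3 with $N=n$. For the upper bound we use the standard volume estimate that, for $a\ge1$, at most $(Ca)^n$ integer vectors have norm at most $a\sqrt n$.

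*(1) Warm start.* Run the protocol of Theorem 1 with budget $n$, and call its outputs $v_k^0$. They always lie within $2R$ of both $u^*$ and $w_k^*$. By Lemma 2,
$$\mathbb E\|\bar v^0-u^*\|^2\le CR^2\sigma_n/(\gamma n).$$
If $B\le Cn\log(2/\gamma)$, these outputs already satisfy the claimed bound. So assume that $B$ is larger.

*(2) A common reference.* Greedily color the grid $(R/\sqrt n)\mathbb Z^n$ with $2^{O(n)}$ colors, so that distinct points within distance $10R$ have different colors. Client 1 rounds $v_1^0$ to the nearest grid point $u_0$ and sends its color to all clients through the server. Each client recovers $u_0$ as the only point of that color within $5R$ of $v_k^0$. The server will need only offsets from $u_0$.

*(3) Refinement.* Let $\theta=1-\gamma/2$. Let $\mathcal R_t$ round coordinates independently and without bias to adjacent multiples of $R\theta^t/\sqrt n$. Set $\tilde v_k^{-1}=u_0$, and set $v_k^t=p_k(u_t)$ for $t\ge1$. In round $t\ge0$, the clients upload and the server broadcasts the increments in
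$$\tilde v_k^t=\tilde v_k^{t-1}+\mathcal R_t(v_k^t-\tilde v_k^{t-1}),\qquad u_{t+1}=u_t+\mathcal R_t\Big(\frac1K\sum_k\tilde v_k^t-u_t\Big).$$
Thus $u_{t+1}=\bar v^t+\zeta_t$. We always have $\|\zeta_t\|\le2R\theta^t$. Since $\operatorname{tr}\bar J\le\sigma_n$, we also have $\mathbb E\|\zeta_t\|_{\bar J}^2\le2R^2\theta^{2t}\sigma_n/n$.

For $t\ge1$, inequality (3) and Lemma 1 give $\|\bar v^t-u^*\|_{\bar J^{-1}}\le\|u_t-u^*\|_{\bar J}$. Hence
$$\|\bar v^t-u^*\|\le(1-\gamma)\|u_t-u^*\|,$$
and the same inequality holds in the norm $\|\cdot\|_{\bar J}$. Induction from step (1), using Minkowski's inequality for the second bound, gives for $t\ge1$
$$\|u_t-u^*\|\le\frac{4R\theta^t}\gamma,\qquad\big(\mathbb E\|u_t-u^*\|_{\bar J}^2\big)^{1/2}\le\frac{CR\theta^t}\gamma\sqrt{\frac{\sigma_n}n}.$$

By the first bound and nonexpansiveness of $p_k$, every increment in round $t$ has norm at most $CR\theta^t/\gamma$. It therefore has a fixed-length code of $O(n\log(2/\gamma))$ bits. The budget allows $t\ge cB/(n\log(2/\gamma))$ rounds, after which client $k$ outputs $p_k(u_t)$. Lemma 1, the second bound, and $\theta^{2t}\le e^{-\gamma t}$ complete the proof. ∎

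## References

- Bach, F. 2015. Duality between subgradient and conditional gradient methods. *SIAM J. Optim.*
- Bergou, E. H.; Burlachenko, K.; Dutta, A.; Richtárik, P. 2022. Personalized federated learning with communication compression. arXiv:2209.05148.
- Boufounos, P. 2012. Universal rate-efficient scalar quantization. *IEEE Trans. Inf. Theory.*
- Chakrabarti, A.; Regev, O. 2012. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.*
- Cheng, J.; Zhang, X.; Qiu, G.; Zhang, Y.; Li, Y.; Feng, K. 2025. Personalized federated learning with bidirectional communication compression via one-bit random sketching. arXiv:2511.13144.
- Condat, L.; Maranjyan, A.; Richtárik, P. 2026. BiCoLoR: Communication-efficient optimization with bidirectional compression and local training. arXiv:2601.12400.
- Davies, P.; Gurunathan, V.; Moshrefi, N.; Ashkboos, S.; Alistarh, D. 2021. New bounds for distributed mean estimation and variance reduction. *ICLR.*
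- Dinh, C. T.; Tran, N. H.; Nguyen, T. D. 2020. Personalized federated learning with Moreau envelopes. *NeurIPS.*
- Flammarion, N.; Bach, F. 2017. Stochastic composite least-squares regression with convergence rate O(1/n). arXiv:1702.06429.
- Hadar, U.; Liu, J.; Polyanskiy, Y.; Shayevitz, O. 2019. Communication complexity of estimating correlations. arXiv:1901.09100.
- Hanzely, F.; Hanzely, S.; Horváth, S.; Richtárik, P. 2020. Lower bounds and optimal algorithms for personalized federated learning. arXiv:2010.02372.
- Hanzely, F.; Richtárik, P. 2020. Federated learning of a mixture of global and local models. arXiv:2002.05516.
- Jiang, W.; Li, Z.; Zhang, L. 2026. Revisiting distributed sign-based variance reduction. arXiv:2609.18656.
- Lin, S.; Han, Y.; Li, X.; Zhang, Z. 2022. Personalized federated learning towards communication efficiency, robustness and fairness. *NeurIPS.*
- Rhee, C.-H.; Glynn, P. W. 2015. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*
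- Rostami, M.; Kia, S. S. 2026. Scalar communication via random direction refreshing for distributed optimization. arXiv:2610.05666.
- Tsitsiklis, J. N.; Luo, Z.-Q. 1987. Communication complexity of convex optimization. *J. Complexity.*
- Wyner, A.; Ziv, J. 1976. The rate-distortion function for source coding with side information at the decoder. *IEEE Trans. Inf. Theory.*
- Yu, X.; He, Z.; Sun, Y.; Xue, L.; Li, R. 2024. Understanding the statistical accuracy-communication trade-off in personalized federated learning with minimax guarantees. arXiv:2410.08934.
- Yue, P.; Zhao, H.; Fang, C.; He, D.; Wang, L.; Lin, Z.; Zhu, S.-C. 2023. CORE: Common random reconstruction for distributed optimization with provable low communication complexity. arXiv:2309.13307.
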